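# Coefficients Selected by ℓ¹+ℓ¹ Regularization: Sharp Worst-Case Counts for Sparse Minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the functional $\|Ku-y\|_1+\alpha\|u\|_1$, with or without a smoothing term $\frac\beta2\|u\|_2^2$, for a bounded operator $K:\ell^2\to\ell^1$. For $\alpha\ge\alpha_0$, each minimizer has at most $\kappa^2$ nonzero coefficients, where $\kappa=\|K\|/\alpha_0$. We ask how many different coefficients can become nonzero as the parameters vary, and give three answers for large $\kappa$. First, this number is at most $\exp(C\kappa^4\log\kappa)$, whatever the dimension and the data. Second, it can reach $\exp(c\kappa^3)$ when only $\alpha$ varies, and also when only $\beta$ varies. Third, if only minimizers with at most $s$ nonzero coefficients are counted, then for each fixed $s\ge2$ the exact worst-case order is $\kappa^{s^2-s+2}\log^2\kappa$. The examples are finite injective matrices, and the minimizers counted in them are unique. All results concern exact supports in the worst case. The gap between the two exponential bounds is left open.

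## 1. Introduction

Let $K:\ell^2\to\ell^1$ be bounded and linear, and let $y\in\ell^1$ be data that may contain impulsive noise. To recover a sparse coefficient sequence from $y$, Ding, Zhao, and Dou [1] minimize

$$
J(u)=\|Ku-y\|_1+\alpha\sum_j\omega_j|u_j|+\frac\beta2\|u\|_2^2 . \tag{1}
$$

The case $\beta=0$ is the $\ell^1+\ell^1$ problem, known in statistics as the LAD-lasso [2]. In [1], convergence rates for this case are derived from a source condition and finite basis injectivity. The quadratic term is then added for smoothing and stability, and $(\alpha,\beta)$ is chosen by minimizing (1) for a sequence of parameter pairs. The authors note that the homotopy method for least squares [3] does not carry over directly.

Since every minimizer is sparse, two improvements suggest themselves. One could restrict $K$, once and for all, to a small set of columns that serves every parameter pair. One could also follow the minimizer as a parameter moves, as is done in finite dimensions in [4]. Both are limited by the number of coefficients that are nonzero for some admissible parameter. In the literature on screening rules, these coefficients form the *ever-active set* [5].

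Suppose that $\alpha\ge\alpha_0$ and $\omega_j\ge1$, and put $\kappa=\|K\|/\alpha_0$. A single minimizer has at most $\kappa^2$ nonzero coefficients, by an argument familiar from the lasso [6]. The ever-active set is finite, because $K$ is compact by Pitt's theorem and a column of norm below $\alpha_0$ is never used. This gives no bound in terms of $\kappa$. Indeed, the $2^n\times n$ matrix whose rows are all sign vectors, divided by $2^n$, has norm one and has $n$ columns of norm one.

The closest earlier lower bounds count the linear pieces of a regularization path. Gärtner, Jaggi, and Maria [7] found exponentially many for support vector machines. Mairal and Yu [8] showed that a lasso path in $p$ variables can have $(3^p+1)/2$ pieces. In those examples the same variables enter and leave repeatedly, so they do not show how many *different* variables a given norm bound permits. We know of no earlier bound on this number for (1) in terms of $\kappa$.

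Let $N(\kappa)$ be the largest possible size of the ever-active set. Let $N_s(\kappa)$ be the same quantity when only minimizers with at most $s$ nonzero coefficients are counted. We prove that, for large $\kappa$,

$$
\exp(c\kappa^3)\le N(\kappa)\le\exp(C\kappa^4\log\kappa), \tag{2}
$$

and that, for every fixed $s\ge2$,

$$
N_s(\kappa)\asymp\kappa^{s^2-s+2}\log^2\kappa\qquad(\kappa\to\infty), \tag{3}
$$

with constants depending on $s$. The upper bounds allow $\alpha$, $\beta$, and all weights to vary. The lower bounds hold with unit weights and any fixed $\beta\ge0$, along the single path obtained by varying $\alpha$.

Thus a dimension-free reduction always exists, but it can be superexponentially larger than the support of any one minimizer. For squared Euclidean fidelity the corresponding number is polynomial (Remark 5).

Section 2 proves the upper bounds. Section 3 constructs systems of functions correlated with threshold patterns, and Section 4 assembles them into an operator with prescribed minimizers. Section 5 selects the sizes of these systems and obtains (2) and (3).

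## 2. Support Properties

### 2.1. Notation and Assumptions

After dividing (1) by $\alpha_0$, we may assume that

$$
\|K\|\le\kappa,\qquad \kappa\ge1,\qquad \alpha\ge1,\qquad \beta\ge0,\qquad \omega_j\ge1 . \tag{4}
$$

We write $a_j=Ke_j$. We set $\operatorname{sgn}t=1$ for $t\ge0$ and $\operatorname{sgn}t=-1$ for $t<0$. A finite matrix is regarded as an operator from $\ell^2$ to $\ell^1$ by padding with zeros. The letters $c,C$ denote positive absolute constants, and logarithms are natural.

**Definition 1.** The set $E_s(K,y)$ is the union of the supports of all minimizers of (1) with at most $s$ nonzero entries, over all $\alpha,\beta,\omega$ satisfying (4). The number $N_s(\kappa)$ is the supremum of $|E_s(K,y)|$ over $\|K\|\le\kappa$ and $y\in\ell^1$. Dropping the restriction to $s$ entries gives $E(K,y)$ and $N(\kappa)$.

The upper bounds use two published results.

**(F1)** The little Grothendieck theorem [9, Section 5], applied to $K^*$ on $c_0$, gives a probability vector $\mu$ on $\mathbb N$ such that

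$$
\|K^*p\|_2\le\kappa_1\|p\|_\mu,\qquad \kappa_1=\sqrt{\pi/2}\,\kappa,\qquad \|p\|_\mu^2=\sum_i\mu_ip_i^2 . \tag{5}
$$

Truncation and Fatou's lemma extend (5) to every $p\in\ell^\infty$.

**(F2)** If $h$ ranges over a space of functions of dimension at most $r$ and $y$ is fixed, the sets $\{y-h\ge0\}$ have VC dimension at most $r$ [10]. In a class of VC dimension at most $r$, a family whose members differ pairwise on sets of probability greater than $t\in(0,1]$ has at most $e(r+1)(2e/t)^r$ members [11].

### 2.2. Upper Bounds

For a finite set $I$, define

$$
\mathcal S_I=\{\operatorname{sgn}(y-Kv):\operatorname{supp}v\subset I\},\qquad
V(I)=\{j:|\langle a_j,p\rangle|\ge1\text{ for some }p\in\mathcal S_I\}.
$$

These sets do not depend on $\alpha$, $\beta$, or the weights. The next lemma shows that every support can be discovered one index at a time through them. A similar observation underlies Clarkson's algorithm for linear programming [12].

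**Lemma 2.** *Every minimizer $u$ of (1) has at most $\kappa^2$ nonzero entries. If $I$ is a proper subset of $\operatorname{supp}u$, then $V(I)$ contains an element of $\operatorname{supp}u\setminus I$.*

*Proof.* Let $A\subset\operatorname{supp}u$ be finite. Move each coordinate in $A$ towards zero by a small $t>0$. The penalties decrease by at least $t|A|$, while the fidelity increases by at most $t\kappa\sqrt{|A|}$. Hence $|A|\le\kappa^2$.

Let $v$ be the restriction of $u$ to $I$, and put $p=\operatorname{sgn}(y-Kv)$. Since $J(u)\le J(v)$,

$$
\|u-v\|_1\le\|y-Kv\|_1-\|y-Ku\|_1\le\langle K(u-v),p\rangle=\sum_{j\notin I}u_j\langle a_j,p\rangle .
$$

Therefore $|\langle a_j,p\rangle|\ge1$ for some $j\in\operatorname{supp}u\setminus I$. □

**Lemma 3.** *If $|I|=r$, then*

$$
|V(I)|\le
\begin{cases}
\kappa^2,& r=0,\\
C\kappa^2\log^2(2\kappa),& r=1,\\
(C\kappa)^{2r},& r\ge2 .
\end{cases} \tag{6}
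$$

*Proof.* For $r=0$, use $\|K^*\operatorname{sgn}y\|_2\le\kappa$. For $r\ge1$, we use the chaining argument of the Rademacher–Menshov theorem [13].

Sign vectors satisfy $\|p-q\|_\mu^2=4\mu(p\ne q)$. By (F2) with $t=4^{-k}$, the set $\mathcal S_I$ has a net $\mathcal N_k\subset\mathcal S_I$ of radius $2^{1-k}$ in $\|\cdot\|_\mu$ with

$$
|\mathcal N_k|\le(30\cdot4^k)^r .
$$

We take $\mathcal N_0=\{p_0\}$. For $k\ge1$ and $q\in\mathcal N_k$, choose $q^-\in\mathcal N_{k-1}$ with $\|q-q^-\|_\mu\le2^{2-k}$.

Let $m$ be the least integer with $2^m\ge4\kappa_1$. By (5), replacing $p\in\mathcal S_I$ by a nearest point of $\mathcal N_m$ changes each $\langle a_j,p\rangle$ by at most $1/2$. Thus every $j\in V(I)$ satisfies

$$
\frac12\le|\langle a_j,p_0\rangle|+\sum_{k=1}^m\Big(\sum_{q\in\mathcal N_k}\langle a_j,q-q^-\rangle^2\Big)^{1/2}.
$$

Take the $\ell^2$ norm over $j\in V(I)$ and apply (5) again:

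$$
\frac12|V(I)|^{1/2}\le\kappa_1\Big(1+4\cdot30^{r/2}\sum_{k=1}^m2^{k(r-1)}\Big).
$$

For $r=1$, the last sum equals $m\le C\log(2\kappa)$. For $r\ge2$, it is at most $2(8\kappa_1)^{r-1}$. This proves (6). □

**Theorem 4.** *For $\kappa\ge1$ and $s\ge2$,*

$$
N_s(\kappa)\le(C\kappa)^{s^2-s+2}\log^2(2\kappa),\qquad
N(\kappa)\le\exp\big(C\kappa^4\log(2\kappa)\big).
$$

*Proof.* By Lemma 2, the support of a minimizer can be listed as $j_1,j_2,\dots$ with $j_{r+1}\in V(\{j_1,\dots,j_r\})$. Every element of $E_s(K,y)$ is therefore the last term of such a sequence of length at most $s$.

The number of these sequences is at most $s$ times the product of the bounds (6) for $r=0,\dots,s-1$. The power of $\kappa$ in that product is

$$
2+\sum_{r=1}^{s-1}2r=s^2-s+2 .
$$

The factor $s$ is absorbed into the constant. For the second bound, take $s=\max\{2,\lfloor\kappa^2\rfloor\}$ and use Lemma 2. □

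*Remark 5.* For comparison, consider $\frac12\|Ku-y\|_2^2+\alpha\|u\|_1$ with $\alpha\ge1$, and put $\tilde\kappa=\|K\|_{2\to2}\|y\|_2$. The scaled residual $q_\alpha=(y-Ku)/\alpha$ is the projection of $y/\alpha$ onto $\{q:\|K^*q\|_\infty\le1\}$, a fact used for screening in [14]. Hence $K^*q_\alpha$ has $\ell^2$ norm at most $\tilde\kappa$ and is $\tilde\kappa$-Lipschitz in $1/\alpha$.

An active coordinate of $K^*q_\alpha$ has modulus one. It therefore has modulus at least $1/2$ at one of $\lceil2\tilde\kappa\rceil$ equally spaced values of $1/\alpha$. So at most $4\tilde\kappa^2\lceil2\tilde\kappa\rceil$ coefficients are ever active.

## 3. Systems Correlated with Thresholds

To match Theorem 4, we need many nearly independent columns, each correlated with a threshold pattern that depends on $r$ parameters.

**Definition 6.** An *$(r,B,\rho)$-system*, with $\rho>0$, consists of a random vector $X\in\mathbb R^r$, a real random variable $g$ independent of $X$, bounded functions $f_1,\dots,f_B$ of $(X,g)$, and points $\theta_1,\dots,\theta_B\in\mathbb R^r$. With $z_b=g+\langle\theta_b,X\rangle$, we require:

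1. $\mathbb E[f_b\mid X]=0$ for all $b$, and $\mathbb E(\sum_bc_bf_b)^2\le\sum_bc_b^2$ for all real $c_b$;
2. $z_b\ne0$ almost surely;
3. $|\mathbb Ef_b\operatorname{sgn}z_{b'}|\le\rho=\mathbb Ef_b\operatorname{sgn}z_b$ for all $b,b'$.

We call $\rho^{-2}$ the *cost* of the system.

Part (b) below is a version of the classical example for the sharpness of the Rademacher–Menshov inequality [13]. Part (c) uses high-frequency ridge functions, in the spirit of statistical query lower bounds for halfspaces [15].

**Lemma 7.** *There is an absolute constant $C_0$ such that systems exist in the following cases:*

- *(a) $r\ge0$ and $B\ge1$, with cost $B$;*
- *(b) $r=1$ and $B\ge17$, with cost at most $80B/\log^2B$;*
- *(c) $r\ge1$ and $B=q^r$ for an integer $q\ge1$, with cost at most $C_0q\sqrt r$.*

*Proof.* It suffices to verify conditions 1 and 2 together with $\mathbb Ef_b\operatorname{sgn}z_b\ge\rho$. Indeed, for each $b$ choose $b'$ maximizing $|\mathbb Ef_b\operatorname{sgn}z_{b'}|$. Replace $\theta_b$ by $\theta_{b'}$, and multiply $f_b$ by the number in $[-1,1]$ that makes this correlation equal to $\rho$. Conditions 1 and 2 are preserved, and condition 3 follows.

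(a) Take $X=0$, a uniform random sign $g$, and $f_b=g/\sqrt B$.

In the other two cases, $g$ is uniform on $(-\pi,\pi)$, so condition 2 holds. For an integer $k\ge1$, direct integration gives

$$
I_k(t):=\mathbb E\big[\sin(k(g+t))\operatorname{sgn}(g+t)\big]=
\begin{cases}
\dfrac{1-(-1)^k\cos kt}{\pi k},&|t|\le\pi,\\[4pt]
0,&|t|>\pi .
\end{cases}
$$

In particular $I_k\ge0$. For $|t|\le\pi/2$, any sum of consecutive terms $(-1)^k\cos kt$ has modulus at most $1/\cos(t/2)\le\sqrt2$. Summation by parts yields

$$
\sum_{k=k_0}^{k_1}I_k(t)\ge\frac1\pi\Big(\sum_{k=k_0}^{k_1}\frac1k-\frac{\sqrt2}{k_0}\Big),\qquad|t|\le\frac\pi2 . \tag{7}
$$

(b) Take $X=1$, $\theta_b=\pi b/(2B)$, and

$$
f_b=\frac1{\sqrt{2B}}\sum_{k=1}^B\sin(k(g+\theta_b)).
$$

These functions have mean zero. Parseval's identity on $\mathbb Z/4B\mathbb Z$ gives

$$
\mathbb E\Big(\sum_bc_bf_b\Big)^2=\frac1{4B}\sum_{k=1}^B\Big|\sum_bc_be^{ik\theta_b}\Big|^2\le\sum_bc_b^2 .
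$$

By (7) and $B\ge17$,

$$
\mathbb Ef_b\operatorname{sgn}z_b\ge\frac{\log B-\sqrt2}{\pi\sqrt{2B}}\ge\frac{\log B}{2\pi\sqrt{2B}} .
$$

The cost is thus at most $8\pi^2B/\log^2B\le80B/\log^2B$.

(c) Let the coordinates of $X$ be independent, with density proportional to $(\sin(t/4)/t)^4$. This law is symmetric and has a finite variance $\nu^2$. Its characteristic function is a multiple of the fourfold convolution of the indicator of $[-1/4,1/4]$, so it vanishes outside $(-1,1)$.

Put $M=\lceil(\nu+6)q\sqrt r\rceil$. For $b\in\{1,\dots,q\}^r$, define

$$
\theta_b=\frac bM,\qquad f_b=\frac1{\sqrt M}\sum_{k=M}^{2M-1}\sin(kz_b).
$$

Then $\mathbb E[f_b\mid X]=0$, and

$$
\mathbb Ef_bf_{b'}=\frac1{2M}\sum_{k=M}^{2M-1}\mathbb E\cos\Big(\frac kM\langle b-b',X\rangle\Big).
$$

This equals $1/2$ for $b=b'$. It vanishes for $b\ne b'$, because some coordinate of $k(b-b')/M$ then has modulus at least one. So condition 1 holds.

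The variance of $\langle\theta_b,X\rangle$ is at most one. By Chebyshev's inequality, $|\langle\theta_b,X\rangle|\le\pi/2$ with probability at least $1/2$. Using $I_k\ge0$, (7), and $M\ge6$, we obtain

$$
\mathbb Ef_b\operatorname{sgn}z_b\ge\frac1{2\pi\sqrt M}\Big(\frac12-\frac{\sqrt2}M\Big)\ge\frac1{8\pi\sqrt M}.
$$

The cost is at most $64\pi^2M\le C_0q\sqrt r$. □

## 4. Construction of Minimizers

We first describe rows that steer the minimizer through a prescribed list of points. By the *matrix* of a function $u\mapsto\|Au-b\|_1$ we mean $A$.

**Lemma 8.** *Let $T(u)=\langle\ell,u\rangle$ on $\mathbb R^m$. Suppose that $\gamma>0$ and the points $u^1,\dots,u^N$ satisfy*

$$
T(u^k)-T(u^l)>\gamma\|u^k-u^l\|_\infty\qquad(k>l). \tag{8}
$$

*Choose $R>T(u^N)$, and put*

$$
G(u)=2mN\,|T(u)-R|+\sum_{l=1}^N\sum_{j=1}^m\sum_\pm\big|T(u-u^l)\pm\gamma(u_j-u^l_j)\big| .
$$

*The matrix of $G$ is injective and depends only on $\ell,\gamma,m,N$. Moreover,*

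$$
\partial G(u^k)\supset-h_k\ell+[-2\gamma,2\gamma]^m,\qquad h_k=2m(2N+1-2k)>0 . \tag{9}
$$

*Proof.* The two rows in each pair differ by $2\gamma e_j$, which gives injectivity.

At $u^k$, condition (8) shows that each pair with $l\ne k$ has gradient $2\operatorname{sgn}(k-l)\ell$. Together with the first term, these gradients sum to

$$
\big(2m(2k-N-1)-2mN\big)\ell=-h_k\ell .
$$

Both expressions in a pair with $l=k$ vanish at $u^k$. The subdifferential of that pair contains

$$
t(\ell+\gamma e_j)-t(\ell-\gamma e_j)=2\gamma te_j\qquad(|t|\le1).
$$

Summing over $j$ proves (9). □

The main construction has one column for each node of a tree, and each prescribed minimizer is supported on a branch. There is one group of rows for each depth $d$. In that group, the first $d-1$ coefficients of the branch determine the residual signs, and these signs make the $d$th column just worth its penalty.

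The $d$th column also cancels the coarse part of the residual in the next group. Finer digits of the *same* coefficients then determine new signs there. This repeated use of the coefficients produces the quadratic exponent in (3). As in [8], successive variables act on widely separated scales.

**Proposition 9.** *Suppose that a $(d-1,B_d,\rho_d)$-system is given for each $d=1,\dots,s$, and that*

$$
N:=\prod_{d=1}^sB_d\ge2,\qquad 1+\sum_{d=1}^s\rho_d^{-2}<\kappa^2 . \tag{10}
$$

*Fix $\beta_0>0$ and take unit weights. For each of the following statements there are a finite injective matrix $K$ with $\|K\|<\kappa$ and data $y$ for which it holds.*

- *(a) There are $\alpha_1,\dots,\alpha_N\in(1,2)$ such that, for each $\beta\in[0,\beta_0]$, the functional (1) has a unique minimizer at each $(\alpha_k,\beta)$. These minimizers have $s$ nonzero entries each, and together they use at least $N$ coordinates.*
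- *(b) There are $\beta_1,\dots,\beta_N\in(0,\beta_0)$ such that (1) has a unique minimizer at each $(1,\beta_k)$. These minimizers have $s+1$ nonzero entries each, and together they use at least $N$ coordinates.*

*Proof.* **Step 1: the tree and its rows.** A node of depth $d$ is a sequence $\sigma=(b_1,\dots,b_d)$ with $1\le b_i\le B_i$. We write $|\sigma|=d$, and $\sigma|l$ denotes its ancestor of depth $l$. The root $\varnothing$ has depth zero, and there are $N$ leaves of depth $s$. The $n$ nodes other than the root index the columns.

Fix $d$. From the $d$th system, take $X=(X_0,\dots,X_{d-2})$ and independent copies $g_\tau$ of $g$, one for each node $\tau$ of depth $d-1$. For $\sigma=(\tau,b)$, set

$$
f_\sigma=f_b(X,g_\tau),\qquad\theta_\sigma=\theta_b,\qquad z_\sigma=g_\tau+\langle\theta_\sigma,X\rangle .
$$

If $\sigma$ and $\sigma'$ have different parents, conditioning on $X$ gives $\mathbb Ef_\sigma f_{\sigma'}=\mathbb Ef_\sigma\operatorname{sgn}z_{\sigma'}=0$. Consequently, for nodes of depth $d$,

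$$
\mathbb E\Big(\sum_{|\sigma|=d}c_\sigma f_\sigma\Big)^2\le\sum_{|\sigma|=d}c_\sigma^2,\qquad
|\mathbb Ef_\sigma\operatorname{sgn}z_{\sigma'}|\le\rho_d=\mathbb Ef_\sigma\operatorname{sgn}z_\sigma . \tag{11}
$$

These relations involve only the expectations of the finitely many bounded variables $f_\sigma f_{\sigma'}$ and $f_\sigma\operatorname{sgn}z_{\sigma'}$. The mean of a bounded finite-dimensional random vector lies in the convex hull of its values on any event of probability one. We may therefore pass to a *finite* probability space $\Omega_d$ on which (11) still holds and no $z_\sigma$ vanishes. Its expectation is denoted by $\mathbb E_d$. Independence is not used again.

**Step 2: encoding a branch in its coefficients.** For a small $\delta>0$, a node $\sigma$, and $l\ge0$, put

$$
c_{\sigma,l}=1+\sum_{i=l+2}^{|\sigma|}\delta^i\theta_{\sigma|i,\,l},
$$

where the coordinates of $\theta_{\sigma|i}$ are numbered $0,\dots,i-2$. For a vector $w$ indexed by all nodes, including the root, define a function on $\Omega_d$ by

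$$
Z_d(w)=\delta^d\sum_{|\tau|=d-1}w_\tau g_\tau+\sum_{l=0}^{d-2}X_l\Big(\sum_{|\sigma|=l}w_\sigma-\sum_{|\tau|=d-1}c_{\tau,l}w_\tau\Big). \tag{12}
$$

It is linear in $w$ and involves only nodes of depth less than $d$.

For a leaf $\lambda$, let $v^\lambda$ have the entry $c_{\lambda,l}$ at $\lambda|l$ for $0\le l\le s$, and zeros elsewhere. With $\tau=\lambda|(d-1)$, we have

$$
c_{\lambda,d-1}=1+O(\delta^{d+1}),\qquad
c_{\lambda,l}=c_{\tau,l}+\delta^d\theta_{\lambda|d,\,l}+O(\delta^{d+1})\quad(l\le d-2).
$$

Substitution in (12) gives

$$
Z_d(v^\lambda)=\delta^d\big(z_{\lambda|d}+O(\delta)\big).
$$

All the spaces $\Omega_d$ are finite. We can therefore fix $\delta$ so small that each $w^\lambda=v^\lambda/c_{\lambda,0}$ has its nonzero entries in $(1/2,2)$ and satisfies

$$
Z_d(w^\lambda)\,z_{\lambda|d}>0\quad\text{on }\Omega_d,\qquad d=1,\dots,s . \tag{13}
$$

These conditions are open. After a small change of the nonzero depth-one entries, we may also assume that the $N$ numbers $w^\lambda_{\lambda|1}$ are distinct. Let $\Delta>0$ be their least gap. Note that $w^\lambda_\varnothing=1$.

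**Step 3: almost stationary points.** Let $\varepsilon\in(0,1)$. For $u\in\mathbb R^n$, define $w(u)$ by $w_\varnothing=1$ and $w_\sigma=\varepsilon^{2-2|\sigma|}u_\sigma$. Let $u^\lambda$ be the vector with $w(u^\lambda)=w^\lambda$. Its entries lie in $[0,2]$, and its support consists of the $s$ nonroot nodes on the branch ending at $\lambda$. Put

$$
R_d(u)=\varepsilon^{2d-3}Z_d(w(u))-\frac1{\rho_d}\sum_{|\sigma|=d}u_\sigma f_\sigma,\qquad
\Phi(u)=\sum_{d=1}^s\mathbb E_d|R_d(u)| .
$$

This is an $\ell^1$ fidelity, with one row for each point of each $\Omega_d$. From here on, constants in $O(\varepsilon)$ may depend on the objects fixed in Steps 1 and 2.

In the first term of $R_d$, a variable of depth $l$ with $1\le l<d$ has coefficient $O(\varepsilon^{2(d-l)-1})=O(\varepsilon)$. By (11) and the Cauchy–Schwarz inequality, the matrix of $\Phi$ has norm at most

$$
\Big(\sum_{d=1}^s\rho_d^{-2}\Big)^{1/2}+O(\varepsilon). \tag{14}
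$$

Moreover,

$$
R_d(u^\lambda)=\varepsilon^{2d-3}\big(Z_d(w^\lambda)+O(\varepsilon)\big).
$$

For small $\varepsilon$, (13) shows that this is nonzero and has the sign of $z_{\lambda|d}$. Hence $\Phi$ is differentiable at $u^\lambda$, with

$$
\nabla\Phi(u^\lambda)=-\xi^\lambda+O(\varepsilon),\qquad
\xi^\lambda_\sigma=\frac1{\rho_d}\mathbb E_d\big[f_\sigma\operatorname{sgn}z_{\lambda|d}\big]\quad(|\sigma|=d). \tag{15}
$$

By (11), $\xi^\lambda$ equals one on the branch and has modulus at most one elsewhere. In other words,

$$
\xi^\lambda\in\partial\|\cdot\|_1(u^\lambda). \tag{16}
$$

**Step 4: varying $\alpha$.** Let $\ell=\mathbf 1=(1,\dots,1)$, so that $T(u^\lambda)=w^\lambda_{\lambda|1}+O(\varepsilon^2)$. For small $\varepsilon$, these values are separated by at least $\Delta/2$. Number the leaves in increasing order of $T$, and write $u^k,\xi^k$ accordingly.

Condition (8) holds with $\gamma=\Delta/5$. Let $G$ be the function from Lemma 8; its matrix does not depend on $\varepsilon$. Define $K$ and $y$ by

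$$
\|Ku-y\|_1=\Phi(u)+\eta G(u).
$$

By (10) and (14), we can fix $\eta>0$ so small that $\eta h_1<1$ and $\|K\|<\kappa$ for all small $\varepsilon$. The matrix $K$ is injective.

Put $\alpha_k=1+\eta h_k\in(1,2)$. Since $u^k\ge0$, the vector $\mathbf 1$ is a subgradient of $\|\cdot\|_1$ at $u^k$. With (16), this gives

$$
\xi^k+\eta h_k\mathbf 1\in\alpha_k\,\partial\|\cdot\|_1(u^k).
$$

Adding this to (15) and to $\eta$ times (9), we find that for $(\alpha,\beta)=(\alpha_k,0)$,

$$
\partial J(u^k)\supset O(\varepsilon)+[-2\eta\gamma,2\eta\gamma]^n .
$$

Fix $\varepsilon$ so small that zero lies in the interior of this set for every $k$. Then $u^k$ is the unique minimizer. The same holds for all sufficiently small $\beta\ge0$, since the smoothing term only adds $\beta u^k$ to the subdifferential.

Finally, the minimizers for data $ty$ and parameter $\beta$ are $t$ times those for data $y$ and parameter $t\beta$. A small $t>0$ therefore covers all $\beta\in[0,\beta_0]$. Each leaf lies in the support of its own minimizer, which proves (a).

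**Step 5: varying $\beta$.** Add one variable $t$. Apply Lemma 8 in $\mathbb R^{n+1}$ to the points $(u^k,Hk)$, with $H\ge2$, $T(u,t)=t$, and $\gamma=1/2$. Use the fidelity

$$
\Phi(u)+|t-R|+\eta G(u,t).
$$

By (10) and (14), its matrix has norm below $\kappa$ for small $\eta$ and $\varepsilon$. This matrix is injective and does not depend on $H$.

Take $\alpha=1$ and $\beta_k=\eta h_k/(Hk)$. At $(u^k,Hk)$, the derivatives of $|t-R|$ and $|t|$ cancel, and $\beta_kt$ cancels $-\eta h_k$. By (9), (15), and (16), the subdifferential of $J$ there contains

$$
\big(\beta_ku^k+O(\varepsilon),\,0\big)+[-\eta,\eta]^{n+1}.
$$

For large $H$ and small $\varepsilon$, zero is an interior point of this set, and every $\beta_k$ is less than $\beta_0$. This proves (b). □

## 5. Choice of Sizes and Sharpness

It remains to divide the available cost $\kappa^2$ among the depths of the tree.

**Theorem 10.** *There are absolute constants $c,C>0$ such that, for $s\ge2$ and $\kappa\ge Cs^{3/4}$,*

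$$
\Big(\frac{c\kappa}{s^{3/4}}\Big)^{s^2-s+2}\log^2\frac{\kappa}{s^{3/4}}
\le N_s(\kappa)\le(C\kappa)^{s^2-s+2}\log^2(2\kappa). \tag{17}
$$

*For any prescribed $\beta\ge0$, the lower bound is attained by a finite injective matrix, unit weights, and unique minimizers at values $\alpha\in(1,2)$.*

*Proof.* The upper bound is Theorem 4. For the lower bound, put $Q=\kappa^2/(2s^{3/2})$. By the hypothesis, we may assume that $Q$ exceeds any given absolute constant. Choose the following systems from Lemma 7:

- At depth $1$, use (a) with $B_1=\lfloor Q\rfloor$. The cost is at most $Q$.
- At depth $2$, use (b) with $B_2=\lfloor Q\log^2Q/80\rfloor$. Since $B_2\ge Q$, the cost is at most $Q$.
- At each depth $d=3,\dots,s$, use (c) with $q=\lfloor Q/C_0\rfloor$ and $B_d=q^{d-1}$. The cost is at most $Q\sqrt s$.

The total cost is at most $s^{3/2}Q=\kappa^2/2$, so (10) holds. For an absolute constant $c'>0$,

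$$
\prod_{d=1}^sB_d\ge(c'Q)^{1+s(s-1)/2}\log^2Q .
$$

Proposition 9(a) now gives (17). □

For fixed $s$, (17) is the sharp estimate (3). Already for $s=2$, where each counted minimizer uses at most two coefficients, the order is $\kappa^4\log^2\kappa$. The theorem also gives $\log N_s(\kappa)\asymp s^2\log\kappa$ with absolute constants, uniformly for $2\le s\le\kappa$ and large $\kappa$.

**Theorem 11.** *For all sufficiently large $\kappa$,*

$$
\exp(c\kappa^3)\le N(\kappa)\le\exp(C\kappa^4\log\kappa).
$$

*The lower bound is attained by finite injective matrices, unit weights, and unique minimizers in each of two situations: $\beta\ge0$ is fixed and $\alpha$ varies in $(1,2)$; or $\alpha=1$ and $\beta$ varies in any prescribed interval $(0,\beta_0)$.*

*Proof.* The upper bound is again Theorem 4. Put

$$
m=\lfloor\kappa^2/8\rfloor,\qquad h=\lfloor\kappa/(4C_0)\rfloor .
$$

For large $\kappa$ we have $1\le h\le m$.

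At depths $1,\dots,m$, use Lemma 7(a) with $B=1$. These systems cost $m$ in total. Their purpose is to supply parameters for the later depths.

At depths $m+1,\dots,m+h$, use Lemma 7(c) with $q=2$. Here $m\le r\le2m\le\kappa^2/4$. Each of these systems therefore has at least $2^m$ members and costs at most $C_0\kappa$.

The total cost is at most $3\kappa^2/8$, so (10) holds. The number of leaves is at least $2^{mh}\ge\exp(c\kappa^3)$. Both parts of Proposition 9 apply. □

*Remark 12.* The lower bound of Theorem 11 does not depend on exact ties in the data. For fixed $\alpha$ and $\beta$, a unique minimizer of this coercive finite-dimensional problem attracts all minimizers of nearby problems. Its nonzero coordinates therefore stay nonzero. Hence the bound holds on an open set of matrices and data.

*Remark 13.* The examples have widely separated coefficients and closely spaced parameter values, so they do not obstruct approximate path following. The bounds are large in terms of $\kappa$, not in terms of the size of the matrix. In Theorem 10, the minimizers between the selected values of $\alpha$ may have more than $s$ nonzero entries.

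## 6. Conclusion

For operators from $\ell^2$ to $\ell^1$, all minimizers of (1) with $\alpha\omega_j\ge\alpha_0$ lie in one coordinate subspace whose dimension is bounded by a function of $\kappa=\|K\|/\alpha_0$. For minimizers of fixed sparsity $s\ge2$, the optimal dimension has order $\kappa^{s^2-s+2}\log^2\kappa$. Without a sparsity restriction it is at least $\exp(c\kappa^3)$ for large $\kappa$. In the worst case, an exact homotopy method, or a screening rule valid over the whole parameter range, must use that many columns. The smoothing term of [1] does not remove this obstruction.

We have not determined the order of $\log N(\kappa)$, which lies between $\kappa^3$ and $\kappa^4\log\kappa$. If there were $(r,B,\rho)$-systems with $B\ge e^{cr}$ and $\rho$ bounded away from zero, Proposition 9 would raise the lower bound to order $\kappa^4$. We do not know whether such systems exist.
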